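# Minimax-Optimal Online Learning to Rank with Perturbed Feedback under Any Examination Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Wang (2022b) showed how to explore in pairwise online learning to rank with an ensemble of perturbed models. Their $O(d\log^2T)$ bound on the number of mis-ordered pairs is proportional to $V/p^*$, where $V$ is the list length and $p^*$ is the probability that a user reads the whole list. The bound is void when users see only the first page, and it needs diverse features.

We remove both requirements and determine the minimax regret. Let $p_k$ be the probability that positions $2k-1$ and $2k$ yield a comparison, and let $\kappa^*=\min_k(\lfloor V/2\rfloor-k+1)/p_k$. For bounded features and parameters, score gap $\Delta$ and adaptively chosen queries, an ensemble of $O(\log(VT))$ perturbed models attains regret
$$O\Big(\kappa^*\,\frac{d\,(d+\log T)\log(1/\Delta)}{\Delta^2}\Big).$$
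For small gaps and long horizons, we prove a lower bound that matches up to a constant factor, for every profile $(p_k)$. The algorithm forms no covariance matrix, and its analysis extends to linearized neural rankers.

**Keywords:** online learning to rank; perturbed exploration; position bias; minimax regret

## 1 Introduction

An online learning to rank (OL2R) system improves its ranker from clicks on the lists it serves. Users read these lists from the top and often stop early. To learn about a low-ranked document the system may have to promote it, which makes the list worse.

Pairwise OL2R measures this cost by the number of mis-ordered pairs. PairRank (Jia et al., 2021) and its neural extension olRankNet (Jia and Wang, 2022a) find uncertain pairs with a confidence ellipsoid and shuffle them. P²NeurRank (Jia and Wang, 2022b) replaces the ellipsoid with an ensemble trained on perturbed labels, and so avoids inverting a large matrix. Its main theorem, stated for linear rankers, gives regret $O(d\log^2T)$.

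That theorem has three limitations. It divides by the probability $p^*$ of full examination, which is zero whenever a long list is cut to its top ten results, as in that paper's experiments. It needs a well-conditioned feature covariance. It also comes without a lower bound, so the true cost of position bias is left open.

In this work, we propose MatchRank and show that its regret is minimax optimal. Position bias enters through a single number $\kappa^*$, which replaces $V/p^*$. This number is at most $1/p^*$, so the factor $V$ disappears under full examination. It is also at most $V/(2p_1)$, so feedback on the top two positions suffices. The dependence on the horizon drops from $\log^2T$ to $\log T$, with no distributional assumption on the queries.

Two ideas give the upper bound. A greedy matching of the uncertain pairs produces a list whose errors are paid for by the information it collects. Periodic discounting of old data keeps the squared confidence radius at $O(d+\log T)$, with no logarithm multiplying $d$.

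## 2 Related Work

**Online learning to rank with partial feedback.** The three pairwise algorithms above are the closest work. We adopt their regret, their disjoint comparisons and their distinction between certain and uncertain orders. Chaudhuri and Tewari (2017) and Zhang and Tewari (2023) also score a whole list when only its top is observed. They consider adversarial relevance grades and obtain regret polynomial in $T$.

**Selective sampling and adaptive designs.** Requesting a label when the estimated margin is below its confidence width is the rule of Dekel et al. (2012). For logistic comparisons with a known gap, Ji et al. (2024) use $\tilde O(d^2/\Delta^2)$ requests. In those models every request costs the same. In a list, the cost depends on position, and the requests of one round interact.

Lattimore (2023) and Jin (2026) show that adaptively chosen features make linear regression and linear bandits harder. Our lower bound exhibits this effect in ranking. Its use of several scales follows Li et al. (2019).

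**Randomized exploration in online learning.** Exploration by perturbing the history of a linear model is due to Kveton et al. (2019). Our ensemble is that of Ash et al. (2022), whose members are regressions on pure noise. They also redraw the noise rarely when the action set is fixed. We handle adaptive queries with the sketch-switching argument of Ben-Eliezer et al. (2020). For ensembles whose noise is never redrawn, Janz et al. (2026) analyze linear bandits with $\Theta(d\log T)$ members.

Our sample weights combine local logistic curvature (Faury et al., 2020) with a cap by uncertainty (He et al., 2022). The analysis of discounting imitates the volume argument of the ellipsoid method.

## 3 Method

We describe the setting, recall the guarantee of P²NeurRank, and then present the algorithm.

### 3.1 Problem Formulation

In round $t=1,\dots,T$, the ranker receives between $2$ and $V$ documents with features $x_i\in\mathbb R^d$. We omit the round index when it is clear. Write $x_{ij}=x_i-x_j$, and let $s_i=x_i^\top\theta^*$ be the true score. For all distinct documents of a query, we assume
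$$\|\theta^*\|\le Q,\qquad \|x_{ij}\|\le P,\qquad \Delta\le|s_i-s_j|\le B. \tag{1}$$
The ranker knows $T,V,Q,B$, and one may always take $B=PQ$.

The ranker displays a permutation of the documents. Let $r_t$ be the number of pairs displayed against their score order. The regret is $R_T=\mathbb E\sum_tr_t$.

Each query may be a randomized function of $\theta^*$ and of all earlier queries, lists and feedback. The environment does not see the ranker's internal randomness.

As in PairRank, comparisons come from the position pairs $(1,2),(3,4),\dots$. We call $(2k-1,2k)$ *slot* $k$ and put $M=\lfloor V/2\rfloor$. Let $\sigma$ be the logistic function.

**Assumption 1.** There are $1\ge p_1\ge\dots\ge p_M\ge0$, with $p_1>0$, and $\epsilon\ge0$ such that:

1. Given the past and the displayed list, slot $k$, if present, yields a label with probability at least $p_k$.
2. Slots are resolved from top to bottom. Given everything earlier, and given that the slot holding $(i,j)$ yields a label, the label $y\in[0,1]$ has mean within $\epsilon$ of $\sigma(s_i-s_j)$.

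For $\epsilon=0$, part 2 is the noise model of Jia and Wang (2022b). Whether a slot yields a label may depend on the labels above it. We write
$$\kappa_k=\frac{M-k+1}{p_k},\qquad \kappa^*=\min_k\kappa_k,\qquad \Lambda=\log\frac{ePQ}{\Delta},\qquad c_\mu=\dot\sigma(B),\qquad \gamma=\min\{\Delta,c_\mu\}.$$

### 3.2 Exploration in P²NeurRank

In every round, P²NeurRank retrains $N$ rankers on labels perturbed by $\mathcal N(0,\nu^2)$ noise. It keeps the orders on which they all agree and randomizes the others. Its stated bound has the form
$$t'V+O\Big(\frac{V}{p^*}\cdot\frac{N\nu^2\,d\log T}{c_\mu^2\Delta_{\min}^2}\Big). \tag{2}$$
Here $\Delta_{\min}=\min|\sigma(s_i-s_j)-1/2|$, so (1) holds with $\Delta=4\Delta_{\min}$. The burn-in $t'$ grows as the inverse square of the smallest eigenvalue of the feature covariance.

The condition imposed on $N$ makes $N\nu^2$ at least of the order of the squared confidence radius used there. That is $\Omega(d^2+\log T)$, and it supplies the second logarithm. The analysis counts every examined slot as labeled, which in our notation means $p_M\ge p^*$. We use none of its lemmas.

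### 3.3 Exploration by Matching Uncertain Pairs

MatchRank takes a depth $k\le M$ with $p_k>0$ and a budget $G\ge1$. It sets
$$\beta=4\sqrt{G+2+4\log T},\qquad \lambda=\frac{\beta^2}{64Q^2},\qquad N=\lceil16\log(V^2T^3)\rceil.$$
It stores labeled pairs $e$ with features $x_e$, labels $y_e$ and weights $a_e$. Put $S=\sum_ea_ex_ex_e^\top$ and $A=\lambda I+S$. Products with these matrices are computed from the stored pairs.

To *fit* an objective means to run gradient descent until the gradient has norm at most $\sqrt\lambda/5$. All the objectives below are smooth and strongly convex.

**Perturbed models.** Each of $\eta^{(1)},\dots,\eta^{(N)}$ is fitted, with its own independent noise $\zeta_e\sim\mathcal N(0,1)$ and $\zeta_0\sim\mathcal N(0,I)$, to
$$\tfrac12\sum_e\big(\sqrt{a_e}\,x_e^\top\eta-\zeta_e\big)^2+\tfrac12\|\sqrt\lambda\,\eta-\zeta_0\|^2. \tag{3}$$
For a candidate pair $e$, define
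$$w_e=2\beta\Big(\frac1N\sum_n(x_e^\top\eta^{(n)})^2\Big)^{1/2},\qquad b_e=\min\{B,2w_e\},$$
$$c_e=\min\{\dot\sigma(b_e),\beta/w_e\},\qquad \chi_e=c_e^2w_e^2/\beta^2\le1.$$
We call $w_e$ the *width* of $e$ and $\chi_e$ its *charge*.

**Definition 1 (Uncertain Rank Order).** Given the current estimate $\hat\theta$, a pair $e$ is *uncertain* if $|x_e^\top\hat\theta|\le w_e$.

**The ranked list.** The list is built in four steps, with ties broken by index.

1. Scan the uncertain pairs by decreasing width. Match a pair whenever both of its documents are still free.
2. Treat each matched pair and each unmatched document as a group, led by its member of smallest index. Sort the groups by decreasing estimated score of their leaders.
3. Scan from the top. Whenever a matched pair starts at an even position, move it above the document just before it.
4. If the widest matched pair lies below slot $k$, move it to slot $k$ and shift the intervening slots down.

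In step 3, all earlier matched pairs already fill slots, so the document passed is unmatched. After this step every matched pair fills a slot.

The *probe set* $\Omega_t$ consists of the matched pairs in slots $1,\dots,k$, taken from the top until their charges sum to at least $1$ or none remain. Its total charge $\chi(t)$ is at most $2$.

**The estimate.** Labels are collected in phases. Let $S_0$ be the part of $S$ from completed phases, and let $\bar\theta$ be the estimate at the end of the last completed phase. Let $\mu_e$ equal $\sigma$ on $[-b_e,b_e]$ and continue linearly with slope $\dot\sigma(b_e)$ outside this interval. The estimate is fitted to
$$\mathcal L(\theta)=\sum_{e\in\text{current phase}}c_e\int_0^{x_e^\top\theta}(\mu_e(z)-y_e)\,dz+\tfrac12\|\theta-\bar\theta\|_{S_0}^2+\tfrac\lambda2\|\theta\|^2. \tag{4}$$
A stored pair keeps the values $w_e,b_e,c_e,\chi_e$ of the round in which it was probed.

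> **Algorithm 1: MatchRank**
>
> Start with no data and $\hat\theta=\bar\theta=0$, and draw an ensemble by (3). In each round:
>
> 1. Build and display the list. If no pair is uncertain, go to the next round.
> 2. Store each $e\in\Omega_t$ that yields a label, with weight $a_e=c_e^2$. If any pair was stored, fit $\hat\theta$ to (4).
> 3. If the charges stored in the current phase total at least $G$, set $\bar\theta=\hat\theta$, divide all weights by $4$, and begin a new phase.
> 4. Draw a new ensemble with fresh noise.

Serving a list takes $O(NV(d+V))$ time. Training happens only in rounds with an uncertain pair. The algorithm does not use $\Delta$.

## 4 Regret Analysis

We analyze linear rankers first, then neural rankers, and then give the lower bound. The main proofs are in the appendix. For the upper bounds we assume throughout that
$$\epsilon\le\frac{\gamma}{160\sqrt{G+2}}. \tag{5}$$

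Let $\xi_e$ be $y_e$ minus its conditional mean. Let $E_t$ be the event that
$$\beta\|x_e\|_{A^{-1}}\le w_e\le3\beta\|x_e\|_{A^{-1}} \tag{6}$$
holds for all candidate pairs in rounds $1,\dots,t$, and that
$$\Big\|\sum_{e\in\text{current phase}}c_e\xi_ex_e\Big\|_{A^{-1}}^2\le\frac14\Big(\log\frac{\det A}{\det(\lambda I+S_0)}+4\log T\Big) \tag{7}$$
holds at every fit of (4) before round $t$. These events decrease with $t$, and $E_t$ is determined before the user responds in round $t$.

**Lemma 1 (Pseudo noise and observation noise).** $\mathbb P(E_T)\ge1-2/T$.

**Lemma 2 (Confidence radius).** On $E_t$, we have $\|\hat\theta-\theta^*\|_A\le\beta$ at the start of round $t$.

The next lemma ties the errors of the whole list to the charge of the probed pairs. Put
$$H=\frac1{\Delta^2}+\frac1{c_\mu^2\Delta}.$$

**Lemma 3 (Cost of a list).** On $E_t$,
$$r_t\le\big(7200(M-k+1)H\beta^2+B^2/\Delta^2\big)\,\chi(t).$$

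It remains to bound the total charge. Let $\Gamma(u)$ be the supremum of $\log\det(I+\sum_e\alpha_ex_ex_e^\top)$ over finite families of possible pair features, with $\alpha_e\ge0$ and $\sum_e\alpha_e\le u$. Consider the condition
$$G>10\,\Gamma\big(256(G+2)Q^2/\Delta^2\big). \tag{8}$$
It does not involve $T$. It is a version of the critical information gain of Du et al. (2021).

**Lemma 4 (Total charge).** On $E_t$, the charges stored in rounds $1,\dots,t$ total at most $331\,d\Lambda$ if $G=30d$. They total less than $G$ if (8) holds.

**Theorem 1.** There is a universal constant $C$ such that, under (1), Assumption 1 and (5), MatchRank with depth $k$ has the following guarantees.

(a) If $G=30d$, then
$$R_T\le C\,\kappa_k\Big(\frac1{\Delta^2}+\frac1{c_\mu^2\Delta}\Big)\,d\Lambda\,(d+B^2+\log T).$$

(b) If $G$ satisfies (8), then
$$R_T\le C\,\kappa_k\Big(\frac1{\Delta^2}+\frac1{c_\mu^2\Delta}\Big)\,G\,(G+B^2+\log T).$$

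The expected number of rounds with any training is $O\big(d\Lambda(d+\log T)/(p_k\gamma^2)\big)$ in case (a) and $O\big(G(G+\log T)/(p_k\gamma^2)\big)$ in case (b).

The best depth gives the factor $\kappa^*$. Two choices need no knowledge of the profile: $k=M$ gives at most $1/p^*$, and $k=1$ gives at most $V/(2p_1)$. In contrast with (2), there is no burn-in that depends on a covariance, and $c_\mu^{-2}$ does not multiply $\Delta^{-2}$.

For a network $f(x;\theta)$ of width $m$ with initialization $\theta_0$, we run MatchRank on the tangent features $\phi(x)=\nabla_\theta f(x;\theta_0)/\sqrt m$. This trains the linearization of the network.

**Corollary 1 (Neural rankers).** Let the documents come from a set $\mathcal X$. Suppose that labels arrive as in Assumption 1 but have mean $\sigma(h(x_i)-h(x_j))$, where $2\Delta\le|h(x_i)-h(x_j)|\le B-\Delta$ within each query. Suppose also that $|h-\phi^\top\theta^*|\le\epsilon$ on $\mathcal X$ for some $\|\theta^*\|\le Q$. If (5) holds and the features $\phi$ satisfy (8), then the bound of Theorem 1(b) holds for the order defined by $h$.

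*Proof.* Since $2\epsilon\le\Delta$, the scores $\phi^\top\theta^*$ have the same order as $h$, and their gaps lie in $[\Delta,B]$. Since $\sigma$ is $\frac14$-Lipschitz, Assumption 1 holds for these scores. ∎

For example, take the depth-$L$ ReLU network, input normalization and symmetric initialization of Zhou et al. (2020), for which $f(\cdot;\theta_0)=0$. Let $\mathcal X$ be finite and let $h=f(\cdot;\theta_0+\theta^*/\sqrt m)$. Suppose that
$$C_1(mL)^{-3/2}\log^{3/2}(|\mathcal X|L^2/\delta)\le Q/\sqrt m\le C_2L^{-6}\log^{-3/2}m.$$
Their Lemma B.4 then gives $\epsilon=C_3Q^{4/3}L^3m^{-1/6}\sqrt{\log m}$ with probability $1-\delta$, where the $C_i$ are absolute constants. For a given $G$, the width needed for (5) therefore involves $T$ only through $\log|\mathcal X|$. The neural lemma of Jia and Wang (2022b), which concerns training the nonlinear network, asks for width growing as $T^7$.

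We next show that Theorem 1(a) cannot be improved.

**Theorem 2.** Let $d\ge2$, $V\ge4$, $V\Delta\le1/20$, $PQ\ge4$ and $B\ge1$, and let $(p_k)$ be any profile. Put
$$\mathcal R=\kappa^*\,\frac{d\Lambda(d+\log T)}{\Delta^2},$$
and suppose that $T\ge\mathcal R^3$. For every ranker there is an instance satisfying (1) and Assumption 1, with $\epsilon=0$ and Bernoulli labels, on which $R_T\ge c\,\mathcal R$. Here $c>0$ is a universal constant.

**Corollary 2.** Under the conditions of Theorem 2 with $B=O(1)$, the minimax regret is $\Theta(\mathcal R)$.

Some restriction on $V\Delta$ is unavoidable, because a query with $V$ documents has $(V-1)\Delta\le B$. The $\log T$ term of the lower bound uses a fixed sequence of queries, while the $d^2$ term uses adaptive queries. Theorem 2 concerns the fixed slots of Section 3.1. When $p_M=0$, its proof also covers rankers that choose any disjoint pairing of the examined documents.

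## 5 Conclusion

Pairwise OL2R with perturbed models needs neither full examination nor diverse features. In the regime of Corollary 2, its minimax regret is of order $\kappa^*d\Lambda(d+\log T)/\Delta^2$, and MatchRank attains this rate with gradient computations alone.

Three questions remain. The best depth depends on the examination profile, and it would be useful to learn it online. The optimal dependence on $d$ may be smaller when queries are fixed in advance. Finally, our neural guarantee covers linearized networks, and training the nonlinear network needs further analysis.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. T. Ash, C. Zhang, S. Goel, A. Krishnamurthy, and S. Kakade. Anti-concentrated confidence bonuses for scalable exploration. *ICLR*, 2022.
- O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.
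- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.
- S. Chaudhuri and A. Tewari. Online learning to rank with top-k feedback. *JMLR*, 18, 2017.
- O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *JMLR*, 13, 2012.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.
- J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
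- K. Ji, J. He, and Q. Gu. Reinforcement learning from human feedback with active queries. arXiv:2402.09401, 2024.
- Y. Jia and H. Wang. Learning neural ranking models online from implicit user feedback. arXiv:2201.06658, 2022a.
- Y. Jia and H. Wang. Scalable exploration for neural online learning to rank with perturbed feedback. arXiv:2206.05954, 2022b.
- Y. Jia, H. Wang, S. Guo, and H. Wang. PairRank: Online pairwise learning to rank by divide-and-conquer. *The Web Conference*, 2021.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- B. Kveton, C. Szepesvári, M. Ghavamzadeh, and C. Boutilier. Perturbed-history exploration in stochastic linear bandits. *UAI*, 2019.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
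- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.
- Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.
- M. Zhang and A. Tewari. On the minimax regret in online ranking with top-k feedback. arXiv:2309.02425, 2023.
- D. Zhou, L. Li, and Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.

## Appendix

### A.1 Proof of Lemma 1

The exact minimizer of (3) is
$$\eta_*=A^{-1}\Big(\sum_e\sqrt{a_e}\,\zeta_ex_e+\sqrt\lambda\,\zeta_0\Big)\sim\mathcal N(0,A^{-1}).$$
The gradient at $\eta$ is $A(\eta-\eta_*)$, so the fitted model satisfies $\|\eta-\eta_*\|_A\le1/5$.

Let $U$ be chi-squared with $N$ degrees of freedom. By Laurent and Massart (2000, Lemma 1), each of the events $U\le N-2\sqrt{Nz}$ and $U\ge N+2\sqrt{Nz}+2z$ has probability at most $e^{-z}$.

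Take $z=N/16$, and fix $x$ independent of the noise. Except with probability $2e^{-N/16}$, the root mean square of the $x^\top\eta_*^{(n)}$ lies between $\sqrt{1/2}$ and $\sqrt{13/8}$ times $\|x\|_{A^{-1}}$. Passing to the fitted models changes it by at most $\|x\|_{A^{-1}}/5$. This gives (6) for $x$.

To handle adaptive queries, fix $s\le t$ and suppose that an ensemble is drawn just before round $s$. Consider the hypothetical run, with the same environment randomness, in which the ranker sorts by the current $\hat\theta$ in all rounds from $s$ on. Given the past, its query in round $t$ is independent of the new noise.

If the real run still uses this ensemble in round $t$, it met no uncertain pair in rounds $s,\dots,t-1$. Its query in round $t$ is then the hypothetical one. A union bound over $s$, $t$ and the pairs shows that (6) ever fails with probability at most $T^2V^2e^{-N/16}\le1/T$.

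For (7) we use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $g_i$ be predictable vectors, let $\xi_i$ be conditionally $\frac12$-sub-Gaussian, and let $A_n=A_0+\sum_{i\le n}g_ig_i^\top$ with $A_0\succ0$. The theorem states that with probability $1-\delta$, for all $n$,
$$\Big\|\sum_{i\le n}\xi_ig_i\Big\|^2_{A_n^{-1}}\le\tfrac14\Big(\log\frac{\det A_n}{\det A_0}+2\log\frac1\delta\Big).$$
Apply it conditionally at the start of each phase, slot by slot, with $A_0=\lambda I+S_0$ and $\delta=T^{-2}$. Take $g=c_ex_e$ for a stored pair and $g=0$ otherwise. The filtration reveals whether a label arrives before it reveals the value. At most $T$ phases contain a round, so (7) ever fails with probability at most $1/T$. ∎

### A.2 Proof of Lemma 2

Call a round *valid* if (6) holds and $\|\hat\theta-\theta^*\|_A\le\beta$ at its start. We first record some facts about valid rounds.

By Cauchy–Schwarz, $|x_e^\top(\hat\theta-\theta^*)|\le w_e$ for every pair. Hence every pair that $\hat\theta$ ties or orders wrongly is uncertain. Every uncertain pair satisfies
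$$\Delta\le|x_e^\top\theta^*|\le b_e\le2w_e. \tag{9}$$

Put $\psi_e=\dot\sigma(b_e)^2w_e^2$, so that $\chi_e=\min\{1,\psi_e/\beta^2\}$. If $b_e\le2$, then $\dot\sigma(b_e)>1/10$ and $\psi_e\ge b_e^2/400$. If $b_e>2$, then $\psi_e\ge c_\mu^2b_e^2/4$. With (9), an uncertain pair therefore satisfies
$$\frac{b_e}{\Delta}\le400H\psi_e,\qquad \chi_e\ge\frac{\gamma^2}{400\beta^2},\qquad \frac{c_e^2}{\lambda}\le\frac{256Q^2}{\Delta^2}\chi_e. \tag{10}$$

Suppose that the round stores pairs of total charge $\chi'\le2$. Let $F=\sum_ec_e^2A^{-1/2}x_ex_e^\top A^{-1/2}$, summed over these pairs, with $A$ taken before they are stored. By (6), $\chi'/9\le\operatorname{tr}F\le\chi'$. We also have $\log(1+\operatorname{tr}F)\le\log\det(I+F)\le\operatorname{tr}F$. Concavity and $\log(11/9)>1/5$ show that storing the pairs increases $\log\det A$ by an amount in
$$[\chi'/10,\ \chi']. \tag{11}$$

We now work on $E_t$ and use induction over the fits of (4). Initially $\|\hat\theta-\theta^*\|_A\le\sqrt\lambda Q=\beta/8$. Suppose that all earlier fits had error at most $\beta$ in the norm current at the time of the fit. Dividing the weights by $4$ only decreases this norm, so all rounds so far were valid. The division also gives $\|\bar\theta-\theta^*\|_{S_0}\le\beta/2$.

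Since $\dot\mu_e\ge c_e$ everywhere, $\nabla^2\mathcal L\succeq A$. Thus the new fit satisfies
$$\|\hat\theta-\theta^*\|_A\le\|\nabla\mathcal L(\hat\theta)-\nabla\mathcal L(\theta^*)\|_{A^{-1}}\le\tfrac15+\|\nabla\mathcal L(\theta^*)\|_{A^{-1}}.$$
By (9), $\mu_e$ and $\sigma$ agree at $x_e^\top\theta^*$. So for some numbers $|\epsilon_e|\le\epsilon$,
$$\nabla\mathcal L(\theta^*)=S_0(\theta^*-\bar\theta)+\lambda\theta^*-\sum_ec_e\xi_ex_e-\sum_ec_e\epsilon_ex_e,$$
where the sums run over the current phase. That phase has total charge at most $G+2$. We bound the four terms in the $A^{-1}$ norm.

- The first is at most $\|\theta^*-\bar\theta\|_{S_0}\le\beta/2$, because $S_0\preceq A$.
- The second is at most $\sqrt\lambda Q=\beta/8$.
- The third is at most $\frac12\sqrt{G+2+4\log T}=\beta/8$, by (7) and (11).
- By (10), the phase has $n\le400\beta^2(G+2)/\gamma^2$ labels. Since $\sum_ec_e^2x_ex_e^\top\preceq A$, the fourth term is at most $\epsilon\sqrt n$, which is at most $\beta/8$ by (5).

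As $1/5\le\beta/8$, the error is at most $\beta$. ∎

### A.3 Proof of Lemma 3

The round is valid by Lemma 2. If no pair is uncertain, then $r_t=0$. Otherwise let $\mathcal M$ be the matching. Put $b(i)=b_e$ if document $i$ belongs to $e\in\mathcal M$, and $b(i)=0$ if $i$ is unmatched.

An uncertain pair outside $\mathcal M$ meets a matched pair that is at least as wide. By (9), every uncertain pair $(i,j)$ therefore satisfies
$$|s_i-s_j|\le\max\{b(i),b(j)\}. \tag{12}$$

Consider the list after step 2. Suppose that $i$ is above $j$ although $s_i<s_j$. We claim that $s_j-s_i\le3\max\{b(i),b(j)\}$.

If the two documents share a group, the claim follows from (9). Otherwise let $i'$ and $j'$ be their leaders, so that $x_{i'}^\top\hat\theta\ge x_{j'}^\top\hat\theta$. Either $s_{j'}<s_{i'}$, or the pair $(i',j')$ is uncertain and (12) applies. In both cases $s_{j'}-s_{i'}\le\max\{b(i),b(j)\}$. Adding $|s_i-s_{i'}|\le b(i)$ and $|s_j-s_{j'}|\le b(j)$ proves the claim.

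Assign each mis-ordered pair to its member with the larger $b$. Scores are $\Delta$-separated, so document $i$ receives at most $6b(i)/\Delta$ pairs. Step 2 thus leaves at most $12\sum_{e\in\mathcal M}b_e/\Delta$ errors. Step 3 adds at most two errors per matched pair. Step 4 adds at most $4(M-k)$.

Let $\mathcal M_k$ be the set of matched pairs in the first $k$ slots of the final list. It contains the widest matched pair, and at most $M-k$ matched pairs lie outside it. Therefore
$$\sum_{e\in\mathcal M}b_e\le(M-k+1)\sum_{e\in\mathcal M_k}b_e.$$
Using $b_e\ge\Delta$ and then (10), we obtain
$$r_t\le18(M-k+1)\sum_{e\in\mathcal M_k}\frac{b_e}{\Delta}\le7200(M-k+1)H\sum_{e\in\mathcal M_k}\psi_e.$$

If $\chi(t)<1$, then $\Omega_t=\mathcal M_k$ and the last sum equals $\beta^2\chi(t)$. If $\chi(t)\ge1$, we use instead the bound
$$r_t\le B^2/\Delta^2. \tag{13}$$
This always holds, because a query has at most $1+B/\Delta$ documents. ∎

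### A.4 Proof of Lemma 4

Let $X$ be the total stored charge, and let $\Phi=\log\det(A/\lambda)$. Weights never increase, so (10) gives
$$\sum_ea_e/\lambda\le256Q^2X/\Delta^2. \tag{14}$$

Suppose that $G=30d$. At most $X/G$ phases have ended, and each ending reduces $\Phi$ by at most $d\log4$. By (11),
$$\Phi\ge\frac X{10}-\frac{X\log4}{30}\ge\frac X{20}.$$
Put $z=X/d$ and $\rho=PQ/\Delta\ge1$. By (14) and the inequality of arithmetic and geometric means, $\Phi\le d\log(1+256\rho^2z)$. Hence
$$z\le20\log(256\rho^2)+20\log(1+z).$$
The tangent at $z=39$ gives $20\log(1+z)\le z/2+54.3$. It follows that $z\le331+80\log\rho\le331\Lambda$.

Now suppose that (8) holds. If $X$ ever reached $G$, then at the first such moment $X\le G+2$ and no weight would yet have been divided. By (11) and (14),
$$G/10\le\Phi\le\Gamma\big(256(G+2)Q^2/\Delta^2\big),$$
which contradicts (8). ∎

### A.5 Proof of Theorem 1

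Let $\bar X=331\,d\Lambda$ in case (a) and $\bar X=G$ in case (b). Let $\chi'(t)$ be the charge stored in round $t$. Since the events $E_t$ decrease, Lemma 4 gives $\sum_t\mathbf 1_{E_t}\chi'(t)\le\bar X$.

By Assumption 1, the conditional mean of $\chi'(t)$ before the user responds is at least $p_k\chi(t)$. Therefore
$$\mathbb E\sum_t\mathbf 1_{E_t}\chi(t)\le\bar X/p_k. \tag{15}$$
Lemmas 1 and 3 and the bound (13) now yield
$$R_T\le\Big(7200(M-k+1)H\beta^2+\frac{B^2}{\Delta^2}\Big)\frac{\bar X}{p_k}+\frac{2B^2}{\Delta^2}.$$
Both regret bounds follow, because $\beta^2=O(G+\log T)$.

On $E_t$, a round with an uncertain pair has $\chi(t)\ge\gamma^2/(400\beta^2)$ by (10). By (15) and Lemma 1, the expected number of such rounds is at most $400\beta^2\bar X/(p_k\gamma^2)+2$. ∎

### A.6 Proof of Theorem 2

Fix a ranker and let $R$ be the supremum of its expected regret over the instances in the theorem. We may assume that $R\le T^{1/3}$, since otherwise $R>\mathcal R$.

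Rescale so that $Q=2$ and $P=2r$ with $r\ge1$. Note that $\Delta\le1/80$. Put
$$D=d-1,\qquad J=1+\Big\lfloor\log_4\frac{r}{80\Delta}\Big\rfloor,\qquad \tau=\Big\lfloor\frac{T}{D^2J}\Big\rfloor.$$
Then $\Lambda/9\le J\le\Lambda$, $T\ge6400^3$, $V\le T$ and $\tau\ge T^{2/3}/2$. A *block* is a run of $\tau$ rounds with the same query.

We repeatedly use the inequality
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(a'))\big)\le(a-a')^2/8, \tag{16}$$
which follows from $\dot\sigma\le1/4$.

#### A.6.1 The queries and the price of a label

Let $\theta^*=(1,u)$ with $u\in\mathbb R^D$. The query $\mathcal Q(a,v)$ has $2M$ documents:

- $2M-2$ *anchors* with features $(z,0)$, for $z\in\{0,3\Delta,4\Delta,\dots,(2M-1)\Delta\}$;
- two *test documents* with features $(a,v)$ and $(a-\Delta,v)$.

The *level* of the query is $a+v^\top u$. The query is *low* if its level lies in $[-3\Delta,-\Delta]$, and *high* if its level is $2\Delta$.

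Suppose that $\|u\|\le1/2$ and $\|v\|\le r$. Then every low or high query satisfies (1). Its scores are $\Delta$-separated with range at most $(2M+3)\Delta\le1$, and its pair features have norm at most $\sqrt{(1+r/2)^2+r^2}\le2r$.

In each round the user independently draws a number of slots to read, so that slot $j$ is read with probability exactly $p_j$. Every slot that is read yields an independent Bernoulli label. Call a label *informative* if it compares a test document with an anchor. The laws of the other labels do not depend on $u$.

Let $Y_t$ be the number of anchors displayed below the higher-placed test document. On a low query, $r_t\ge Y_t$. On a high query, $r_t\ge1$ whenever $Y_t=0$.

If both test documents are in slot $M$, no label is informative. Otherwise the higher one is in a slot $j<M$. Then
$$Y_t\ge2(M-j)-1\ge\frac{M-j+1}{2}\ge\frac{\kappa^*p_j}{2},$$
while the expected number of informative labels is at most $2p_j$. So if $n$ is the expected total number of informative labels,
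$$\mathbb E\sum_tY_t\ge\kappa^*n/4. \tag{17}$$

For a given block, let $F$ be the event that $Y_t\ge1$ in at least half of its rounds. In the constructions below, all unspecified rounds use the low query $\mathcal Q(-2\Delta,0)$.

#### A.6.2 The term $d\Lambda\log T$

Use blocks $(i,j)$ in lexicographic order, for $1\le i\le D$ and $0\le j<J$. Block $(i,j)$ has the query $\mathcal Q(-2\Delta,\,8\Delta4^j\mathbf e_i)$, where $\mathbf e_i$ is the $i$th basis vector.

In the null instance $\mathbb P_0$, we take $u=0$, so every query is low. Let $n_{ij}$ be the expected number of informative labels in block $(i,j)$ under $\mathbb P_0$.

The instance $\mathbb P_{ij}$ has $u=4^{-j}\mathbf e_i/2$ and the same queries through block $(i,j)$. That block is high and all earlier blocks are low. For that block,
$$\mathbb P_0(F)+\mathbb P_{ij}(F^c)\le4R/\tau.$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) bounds the left side below by $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}$ is the divergence from $\mathbb P_0$ to $\mathbb P_{ij}$ up to the end of the block. By the chain rule and (16),
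$$2\Delta^2\sum_{j'\le j}16^{j'-j}n_{ij'}\ \ge\ \mathrm{KL}\ \ge\ \log\frac{\tau}{8R}\ \ge\ \frac{\log T}{6}.$$
Summing over $(i,j)$ gives $\sum n_{ij}\ge DJ\log T/(13\Delta^2)$. By (17),
$$R\ge\frac{\kappa^*DJ\log T}{52\Delta^2}. \tag{18}$$
This proves the theorem when $D<8000\log T$. Assume from now on that $D\ge8000\log T$.

#### A.6.3 The term $d^2\Lambda$

We build each query so that it would be high if a fresh posterior sample were the true parameter. Such a query is almost always low. Without informative labels, however, the ranker cannot distinguish it from a query built from the true parameter.

**The process.** Put $\nu_j=4^{-j}/(4\sqrt D)$. Let $z_0=0,z_1,\dots,z_{J-1},u$ be a Gaussian random walk with independent increments, chosen so that $u-z_j\sim\mathcal N(0,\nu_j^2I)$.

The process $\mathbb P_0$ has stages $j=0,\dots,J-1$, each of $D^2$ blocks. Its *transcript* records the ranker's random seed, the queries, lists and feedback, and the samples $u'$ defined next. The vector $z_j$ is added to the transcript at the start of stage $j$.

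At the start of a block in stage $j$, let $\pi$ be the law of $u$ given the transcript, and let $\bar u$ be its mean. Draw $u'\sim\pi$ with fresh randomness. Call the block *active* if $\|u'-\bar u\|\ge\nu_j\sqrt D/5$. Put
$$v=\frac{4\Delta\,(u'-\bar u)}{\|u'-\bar u\|^2}\ \text{ if the block is active},\qquad v=0\ \text{ otherwise}.$$
The block uses the query $\mathcal Q(-2\Delta-v^\top\bar u,\,v)$. Its level is $-2\Delta+W$, where $W=v^\top(u-\bar u)$. Moreover,
$$\|v\|\le\frac{20\Delta}{\nu_j\sqrt D}=80\Delta4^j\le r. \tag{19}$$

For a block $b$, the process $\mathbb P_b$ follows $\mathbb P_0$ until the start of $b$, takes $u'=u$ in that block, and ends the construction after it. Under $\mathbb P_b$, block $b$ is high whenever it is active.

**Concentration.** Under $\mathbb P_0$, every entry of the transcript other than a $z_j$ or an informative label is generated from earlier entries and fresh randomness. Condition on $z_0,\dots,z_j$ and on the transcript at any moment in stages $0,\dots,j$. The density of $u$ is then proportional to the $\mathcal N(z_j,\nu_j^2I)$ density times a product of logistic likelihoods. Its negative logarithm has Hessian at least $\nu_j^{-2}I$.

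For any density with this property, the inequality of Brascamp and Lieb (1976) gives
$$\operatorname{Var}(v^\top u)\le\nu_j^2\|v\|^2. \tag{20}$$
Exponential tilting preserves the Hessian bound. So $v^\top u$ is also sub-Gaussian about its mean, with variance proxy $\nu_j^2\|v\|^2$.

By (19), each $W$ has variance proxy at most $400\Delta^2/D$. Therefore
$$\mathbb P_0(|W|>\Delta)\le2e^{-D/800}\le2T^{-10},\qquad \mathbb E_0W^4\le1. \tag{21}$$
The chi-squared bound of A.1 also gives $\mathbb P_0(\|u\|>1/2)\le e^{-D/2}\le T^{-10}$.

**Reduction to admissible instances.** Fix $u$ with $\|u\|\le1/2$. An environment can simulate any of these processes by drawing the $z_j$ conditionally on $u$. It does not need the ranker's seed, since the formula for $\pi$ does not involve it. Let it switch permanently to $\mathcal Q(-2\Delta,0)$ if a block that should be low is not. This instance satisfies (1), so its expected regret is at most $R$.

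By (21), the probability that $\|u\|>1/2$ or that a switch occurs is at most $T^{-2}$. Since $\sum_tY_t\le T^2$, we obtain
$$\mathbb E_0\sum_tY_t\le R+1. \tag{22}$$
For each block $b$ we obtain in the same way
$$\mathbb P_0(F)\le\frac{2(R+1)}{\tau}\le\frac18,\qquad \mathbb P_b(b\text{ is active and }F^c)\le\frac{2R}{\tau}+T^{-2}\le\frac18. \tag{23}$$

Let $n_j$ be the expected number of informative labels in stage $j$ under $\mathbb P_0$. We claim that for every $j$,
$$\sum_{j'\le j}16^{j'-j}n_{j'}>\frac{D^2}{400\Delta^2}. \tag{24}$$
Suppose that (24) fails for some $j$, and fix a block $b$ of stage $j$.

**The block is usually active.** Let $\mathcal T$ be the transcript just before the sample $u'$ of block $b$ is drawn. In the chain rule for the mutual information $I=I(u;\mathcal T\mid z_0,\dots,z_j)$, only informative labels contribute.

Compare each such label with the Bernoulli law at its conditional mean logit. By (16), (19) and (20), a label from stage $j'$ contributes at most
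$$\nu_j^2\|v\|^2/8\le50\cdot16^{j'-j}\Delta^2/D.$$
The failure of (24) thus gives $I\le D/8$.

A ball of radius $\nu_j\sqrt D/5$ has volume at most $(2\pi e\nu_j^2/25)^{D/2}$. Its mass under $\mathcal N(z_j,\nu_j^2I)$ is therefore at most $(e/25)^{D/2}\le e^{-D}$. So the event $\|u-\bar u\|<\nu_j\sqrt D/5$ would have probability at most $e^{-D}$ if $u$ and $\mathcal T$ were independent given $z_0,\dots,z_j$.

By data processing (Fano's inequality), its actual probability is at most $(I+\log2)/D\le1/4$. The pairs $(\mathcal T,u)$ and $(\mathcal T,u')$ have the same law. Hence $b$ is active with probability at least $3/4$ under both $\mathbb P_0$ and $\mathbb P_b$.

**The block needs many labels.** By (23), $\mathbb P_b(F)-\mathbb P_0(F)\ge1/2$. Pinsker's inequality shows that the divergence from $\mathbb P_0$ to $\mathbb P_b$, on transcripts through block $b$, is at least $1/2$.

To bound this divergence from above, adjoin one more variable to the transcript at the start of the block. Under $\mathbb P_0$ it is $u$. Under $\mathbb P_b$ it is an independent sample from $\pi$. This can only increase the divergence.

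In both processes, $u'$ and the adjoined variable are independent samples from $\pi$ given $\mathcal T$. The enlarged laws therefore agree at the start of the block. Within the block, the logits of informative labels differ by $|4\Delta-W|$ if the block is active, and by $0$ otherwise.

Let $Z\le2T$ be the number of informative labels in the block. By the chain rule, (16), (21) and Cauchy–Schwarz,
$$\frac12\le\frac18\,\mathbb E_0\big[Z(4\Delta-W)^2\big]\le\frac{25}{8}\Delta^2\,\mathbb E_0Z+\frac{25T}{4}\,\mathbb E_0\big[W^2\mathbf 1\{|W|>\Delta\}\big]\le\frac{25}{8}\Delta^2\,\mathbb E_0Z+\frac14.$$
Thus $\mathbb E_0Z\ge2/(25\Delta^2)$. This holds for all $D^2$ blocks of the stage, so $n_j\ge2D^2/(25\Delta^2)$. That contradicts the failure of (24), and the claim follows.

Summing (24) over $j$ gives $\sum_jn_j\ge JD^2/(427\Delta^2)$. By (17) and (22),
$$R+1\ge\frac{\kappa^*JD^2}{1708\,\Delta^2}.$$
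The right side exceeds $2$, so $R$ is at least half of it. Together with (18), $D\ge d/2$ and $J\ge\Lambda/9$, this proves the theorem. ∎
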